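\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Top}{\operatorname{Top}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Pc}{\Pi_{\mathrm{col}}}
\newcommand{\Prow}{\Pi_{\mathrm{row}}}

\title{Exact Minimax Guarantees for Robust Matrix Factorization\\ under Infinite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The phase transition for learning a low-rank matrix is well understood when the noise has a variance. This paper locates it when the noise has none. A $d\times n$ matrix of fixed rank, $d\le n$, is observed in independent centered noise whose $\beta$-th moments are at most $\sigma^\beta$, with $\beta\in(1,2)$. The noise may be skewed, and its law may change from entry to entry. Under a mild delocalization condition, the minimax operator norm error for learning the column space is $(1+o(1))\,\sigma(dn)^{1/(2\beta)}$. Every singular direction above this level can be partly recovered, and in the worst case no direction below it can. When $n/d\to\infty$, we also find the exact constant in the minimax excess reconstruction risk, for every rank. A single polynomial-time estimator attains both constants without knowing $\beta$ or $\sigma$.
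\end{abstract}

\noindent\textbf{Keywords:} infinite variance, robust non-negative matrix factorization, subspace learning, exact minimax constant, phase transition, self-avoiding walks.

\section{Introduction}

\subsection{Backgrounds}
Approximating a data matrix by a product of two thin factors is among the oldest tools of multivariate statistics. Principal component analysis and non-negative matrix factorization (NMF; \citealp{lee1999}) are its best known forms. In the usual model one observes $Y=M+R\in\R^{d\times n}$, where $M$ has low rank and $R$ is centered noise, and one wants the column space of $M$. For Gaussian noise of variance $\sigma^2$ and $n\asymp d$, the leading singular vectors of $Y$ become informative exactly when a singular value of $M$ passes $\sigma(dn)^{1/4}$. This is the BBP transition \citep{bbp2005,bgn2012}.

Most of the later theory needs one of three kinds of assumption: (1) light tails \citep{zcw2022,zhou2023}; (2) a finite variance \citep{minsker2018,dhs2020,wang2022}; (3) a common noise law with some regularity \citep{pwbm2018,shen2022}. None of them covers very heavy-tailed data whose skewness depends on the entry. For such data every truncation creates a matrix of biases, and this matrix can imitate or cancel the signal.

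\citet{xu2022} proved excess risk bounds for log-truncated M-estimators under a moment of order $\beta\in(1,2)$. Their paper ends with the problem of NMF under the condition $\sup_{i,j}\E|R_{ij}|^\beta<\infty$. They expected that a subspace could still be learned from such data, and left the theory open. They also raised the question of how to choose $\beta$. We determine, with the exact constant, how well the subspace can be learned when the noise entries are independent and both factors are unknown. We also show that $\beta$ need not be chosen for this problem.

\subsection{Contributions}
The results concern the critical level
\begin{equation}\label{eq:a}
a:=\sigma(dn)^{1/(2\beta)},
\end{equation}
and they fall into three parts.

\textbf{The exact minimax error and the phase transition}. We construct a projection $\hat\Pi$ of rank at most $r$ with $\|(I-\hat\Pi)M\|\le(1+o_P(1))a$ for all delocalized $M$ of rank at most $r$ (Theorem \ref{thm:upper}). The constant $1$ cannot be lowered by any estimator (Theorem \ref{thm:lower}). The result allows any polynomial aspect ratio and places no condition on eigengaps or on the condition number. For square matrices, $a$ is also the exact minimax error of a rank-$r$ factorization (Theorem \ref{thm:square}).

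\textbf{The exact excess risk for every rank}. If $n/d\to\infty$, the minimax reconstruction risk per entry is
\[
(1+o(1))\,\sigma^2\left(\frac{r^2}{dn}\right)^{(\beta-1)/\beta},
\]
and the same $\hat\Pi$ attains it.

\textbf{A square-root truncation that is optimal for all $\beta$}. The estimator uses the function $\psi$ defined by $y=\psi+\psi|\psi|$. Up to scale, this one function gives the exact constant for every $\beta\in(1,2)$. The scale is handled on held-out entries, at no cost in the constant.

\subsection{Related works}
\citet{catoni2012} introduced logarithmic truncation for the mean. Moments of order below two are treated by \citet{dllo2016} and \citet{chen2021} for scalars, by \citet{ctbj2022} for vectors, and by \citet{tan2023} for reduced-rank regression. \citet{guan2019} proposed a truncated loss for NMF. These works do not locate a recovery threshold.

The closest result is that of \citet{dhs2020}. For a symmetric rank-one spike and independent noise of unit variance, they reach the BBP threshold by counting self-avoiding walks. Such walks come from community detection \citep{massoulie2014}. \citet{hs2017} evaluated them by the color coding of \citet{ayz1995} and combined them with held-out data. We use all of these ideas. \citet{bcn2023} and \citet{sz2024} obtain thresholds and overlaps for very sparse matrix completion, the latter for long matrices. Lemma \ref{lem:walk} is a statement of the same type, in the operator norm form that we need and with a direct proof. Random splitting of the entries is used by \citet{bcn2023} and \citet{bao2026}. Our least favorable distributions are variants of the bipartite block model \citep{fp2016}, and we analyze them with the second moment argument of \citet{bmvvx2018}.

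With a finite variance, the walk method can be applied to the data themselves, so no bias arises. For $\beta<2$ the data must first be transformed. The resulting bias is of the same order as the signal, and it has to be balanced against the variance with no loss in the constant. Table \ref{tab:comp} compares the resulting levels.

\begin{table}[ht]
\centering
\caption{Critical size of a singular value of $M$ under different noise conditions.}\label{tab:comp}
\small
\begin{tabular}{llll}
\toprule
Noise & Method & Critical size & References\\
\midrule
Gaussian, $n\asymp d$ & SVD & $\sigma(dn)^{1/4}$ & \citet{bgn2012}\\
finite variance, Wigner model & walks & $\sigma d^{1/2}$ & \citet{dhs2020}\\
i.i.d., tail index $\beta$, $n\asymp d$ & SVD & $\|R\|\approx(dn)^{1/\beta}$ & \citet{abp2009}\\
$\beta$-th moment & optimal & $\sigma(dn)^{1/(2\beta)}$ & this paper\\
\bottomrule
\end{tabular}
\end{table}

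\subsection{Notations and organizations}
For a matrix $A$, we write $s_k(A)$ for the $k$-th largest singular value, $\|A\|=s_1(A)$, and $\|A\|_F$ for the Frobenius norm. Scalar functions act on matrices entry by entry. All projections are orthogonal. We let $\Top_k(A)$ be the projection on the span of the $k$ leading left singular vectors of $A$, omitting those with singular value zero. Its range lies in that of $A$, and $\|(I-\Top_k(A))A\|=s_{k+1}(A)$. Limits are taken as $d\to\infty$, and $L:=\log d$. The letter $C$ denotes constants that do not depend on $d$.

Section \ref{sec:main} defines the estimator and states the three theorems. Section \ref{sec:ex} treats two examples, and Section \ref{sec:disc} lists what remains open. All proofs are in the appendix.

\section{Estimation with square-root truncation and main results}\label{sec:main}

\subsection{Problem setup}
We observe $Y=M+R\in\R^{d\times n}$, where $M$ is deterministic. Fix $\beta\in(1,2)$, $K\ge1$, $c_0\in(0,1/2)$, $C_0\ge1$ and an integer $r\ge1$. With $a$ as in \eqref{eq:a}, we assume the following.
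\begin{itemize}
\item (C.1) \textbf{Moment condition}: The $R_{ij}$ are independent and centered. The moments $\Sigma_{ij}:=\E|R_{ij}|^\beta$ are at most $K\sigma^\beta$, and their average over each row and over each column is at most $\sigma^\beta$.
\item (C.2) \textbf{Signal condition}: $M$ has rank at most $r$, and each of its rows and columns has Euclidean norm at most $ad^{-c_0}$.
\item (C.3) \textbf{Growth condition}: $d\le n\le d^{C_0}$ and $d^{-C_0}\le\sigma\le d^{C_0}$.
\end{itemize}
Let $\mathcal P_d$ be the set of laws of $Y$ that satisfy these conditions, for given sequences $n=n_d$ and $\sigma=\sigma_d$. We judge a projection $\Pi$ by the error $\|(I-\Pi)M\|$ and by the reconstruction risk
\[
\mathcal R(\Pi):=\frac1{dn}\|(I-\Pi)M\|_F^2 .
\]
The minimum of $\mathcal R$ over projections of rank $r$ is zero, so $\mathcal R$ is also the excess risk.

\begin{remark}
For $K=1$, the moment bound in (C.1) is just $\sup_{i,j}\E|R_{ij}|^\beta\le\sigma^\beta$. The law of $R_{ij}$ may depend on $i$, $j$ and $M$ in any way. Some condition like (C.2) is needed: the noise can have many entries far larger than $a$, and a signal supported on one entry would be lost among them.
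\end{remark}

\subsection{Square-root truncation and our estimator}
For $\tau>0$, let $\psi_\tau(y)$ be the solution of
\begin{equation}\label{eq:psi}
y=\psi+\frac{\psi|\psi|}{\tau},\qquad\text{that is,}\qquad
\psi_\tau(y)=\frac\tau2\,\mathrm{sign}(y)\Big(\sqrt{1+4|y|/\tau}-1\Big).
\end{equation}
By \eqref{eq:psi}, the bias caused by $\psi_\tau$ is controlled by the second moment of the transformed variable. Set
\[
\delta:=e^{-L^{1/4}},\qquad k_0:=\lceil de^{-L^{1/3}}\rceil,\qquad \ell:=\lceil L^{1/2}\rceil,\qquad m:=\lceil 2L\rceil+2 .
\]
We separate the small and the large entries with the functions
\[
h_\tau(y):=y\,\one\{|y|\le\delta\tau\},\qquad
\varphi_\tau(y):=\psi_\tau(y)\,\one\{\delta\tau<|y|\le\tau/\delta\},\qquad
g_\tau(y):=y\,\one\{|y|\le\tau/\delta\}.
\]

Give each position $(i,j)$ an independent random label in $\{0,1,\dots,3m\}$. Each label $t\ge1$ has probability $\eta_t:=L^{-2}$, and the label $0$ has the remaining probability $\eta_0=1-o(1)$. For a matrix $A$, the \emph{fold} $A^{[t]}$ equals $A_{ij}/\eta_t$ at the positions with label $t$ and zero elsewhere. For a function $f$, put
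\[
G_t(f):=f(Y)^{[2t-1]}\big(f(Y)^{[2t]}\big)^\top .
\]

A \emph{path} is a sequence $\omega=(i_0,j_1,i_1,\dots,j_\ell,i_\ell)$ of distinct row indices and distinct column indices. For $Z\in\R^{d\times n}$, put $Z_\omega:=\prod_{q=1}^\ell Z_{i_{q-1}j_q}Z_{i_qj_q}$. The self-avoiding walk matrix of $Z$ is the symmetric $d\times d$ matrix
\begin{equation}\label{eq:P}
P(Z)_{ii'}:=\sum_{\omega:\ i_0=i,\ i_\ell=i'}Z_\omega .
\end{equation}
We compute it approximately. Color the rows and columns independently and uniformly with $2\ell+1$ colors. Keep only the paths in \eqref{eq:P} whose vertices all have different colors, and divide by the probability $\chi$ that a given path is kept. Let $\tilde P(Z)$ be the average of the result over $d^2$ independent colorings.

Let $k_1:=2k_0$ and $k_t:=\max\{\lceil k_{t-1}/2\rceil,2r\}$ for $t\ge2$, so that $k_{m-1}=2r$ for large $d$. Steps 1--3 below are run for every $\tau$ in the grid $\mathcal G:=\{e^{j/L}:j\in\mathbb Z,\ |j|\le L^3\}$.
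\begin{enumerate}
\item \textbf{Large entries.} Put $\Pi_\varphi:=\Top_{k_0}\big(\tilde P(\varphi_\tau(Y)^{[0]})\big)$.
\item \textbf{Small entries.} Put $\Pi_h:=\Top_{k_0}(G_1(h_\tau))$. Let $\Pi_1$ project on the sum of the ranges of $\Pi_\varphi$ and $\Pi_h$.
\item \textbf{Pruning.} For $t=2,\dots,m-1$, put $\Pi_t:=\Top_{k_t}\big(\Pi_{t-1}G_t(g_\tau)\Pi_{t-1}\big)$.
\item \textbf{Merging.} Let $\bar\Pi$ project on the sum, over $\tau\in\mathcal G$, of the ranges of $\Pi_{m-1}$. With $\mathrm{id}(y)=y$, return
\begin{equation}\label{eq:est}
\hat\Pi:=\Top_r\big(\bar\Pi\,G_m(\mathrm{id})\,\bar\Pi\big).
\end{equation}
\end{enumerate}
The only inputs are $Y$ and $r$. The folds $2m+1,\dots,3m$ are reserved for Theorem \ref{thm:square}.

\subsection{Main results}
The first theorem bounds the two losses of $\hat\Pi$, and the second shows that the bounds are exact.

\begin{theorem}\label{thm:upper}
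Let $\hat\Pi$ be defined by \eqref{eq:est}, and let $\varepsilon>0$. With probability tending to one, uniformly over $\mathcal P_d$,
\[
\|(I-\hat\Pi)M\|\le(1+\varepsilon)\,\sigma(dn)^{1/(2\beta)}
\qquad\text{and}\qquad
\mathcal R(\hat\Pi)\le(1+\varepsilon)\,K^{2/\beta-1}\sigma^2\left(\frac{r^2}{dn}\right)^{\frac{\beta-1}{\beta}} .
\]
The estimator uses $d^{4+o(1)}n$ arithmetic operations and $O(L^4)$ singular value decompositions of $d\times d$ matrices.
\end{theorem}

\begin{remark}
The error $a$ splits into a bias $(2/\beta-1)a$ and a fluctuation $(2-2/\beta)a$. The two bounds in Theorem \ref{thm:upper} come from different values of $\tau$, and Step 4 achieves both at once.
\end{remark}

\begin{theorem}\label{thm:lower}
Let $\varepsilon>0$, and let $\tilde\Pi$ be any estimator whose value is a projection of rank at most $k=o(d)$. It may be randomized, and it may use $\beta$ and $\sigma$. In each case below there is a sequence of laws in $\mathcal P_d$ under which the stated bound holds with probability tending to one.
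\begin{enumerate}
\item[(i)] For all $r\ge1$ and $K\ge1$, we have $\|(I-\tilde\Pi)M\|\ge(1-\varepsilon)\,\sigma(dn)^{1/(2\beta)}$.
\item[(ii)] If $r=1$ or $n/d\to\infty$, we have $\mathcal R(\tilde\Pi)\ge(1-\varepsilon)\,\sigma^2\big(r^2/(dn)\big)^{(\beta-1)/\beta}$.
\item[(iii)] If $r\ge2$ and $K\ge2$, then (i) holds with laws for which $Y$ is non-negative and $M$ is a product of non-negative $d\times2$ and $2\times n$ matrices.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:overlap}
Let $u$ be a unit vector in the span of the left singular vectors of $M$ whose singular values are at least $\theta a$, where $\theta>1$. Then $u=Mx$ with $\|x\|_2\le1/(\theta a)$, and Theorem \ref{thm:upper} gives
\[
\|\hat\Pi u\|_2^2\ge1-\theta^{-2}-o_P(1).
\]
For $\theta<1$, the proof of Theorem \ref{thm:lower} gives rank-one signals of size $\theta a$ with $\|\tilde\Pi u\|_2=o_P(1)$. Thus $a$ is a sharp threshold. At $\beta=2$, formula \eqref{eq:a} is the BBP threshold. For $\beta<2$ the obstruction is percolation: the hardest data reveal the sign of each entry of $M$ with probability $\theta/\sqrt{dn}$, and the graph of revealed entries is subcritical when $\theta<1$.
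\end{remark}

The third theorem concerns the matrix $M$ itself.

\begin{theorem}\label{thm:square}
Let $n=d$ and $\varepsilon>0$. Given $Y$, $r$, $a$ and $\varepsilon$, one can compute in polynomial time a matrix $\hat M$ of rank at most $r$ such that
\[
\|\hat M-M\|\le(1+\varepsilon)\,\sigma n^{1/\beta}
\]
with probability tending to one, uniformly over $\mathcal P_d$. No estimator of rank $o(n)$ has this property with $1-\varepsilon$ in place of $1+\varepsilon$.
\end{theorem}

\section{Examples for Theorems \ref{thm:upper} and \ref{thm:lower}}\label{sec:ex}

\subsection{Robust non-negative matrix factorization}
Consider $Y=\mathrm B\mathrm C+R$, with an unknown basis $\mathrm B\in\R_+^{d\times r}$ and unknown coefficients $\mathrm C\in\R_+^{r\times n}$.

\begin{corollary}\label{cor:nmf}
Suppose that the entries of $\mathrm B\mathrm C$ are bounded by a constant, and that the $R_{ij}$ are independent and centered with $\E|R_{ij}|^\beta\le\sigma^\beta$ for a fixed $\sigma$. If $d\le n\le d^{C_0}$ with $C_0<1/(\beta-1)$, then
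\[
\frac1{dn}\|\mathrm B\mathrm C-\hat\Pi\mathrm B\mathrm C\|_F^2\le(1+o_P(1))\,\sigma^2\left(\frac{r^2}{dn}\right)^{\frac{\beta-1}\beta}.
\]
If also $s_r(\mathrm B\mathrm C)\ge c\sqrt{dn}$ for some $c>0$, then every unit vector in the range of $\mathrm B$ is within $O_P\big((dn)^{-(\beta-1)/(2\beta)}\big)$ of the range of $\hat\Pi$.
\end{corollary}

So the subspace can be learned, as \citet{xu2022} expected, although our estimator is not the one they proposed.

\subsection{Robust two-component mixtures}
Let the columns of $Y$ be $Y_j=z_j\zeta+R_j$, with unknown labels $z_j\in\{-1,1\}$ and an unknown center $\zeta\in\R^d$. Define
\[
n_*:=\Big\{d\,\big(\sigma/\|\zeta\|_2\big)^{2\beta}\Big\}^{1/(\beta-1)} .
\]

\begin{corollary}\label{cor:mix}
Assume (C.1), (C.3) and $\|\zeta\|_\infty\le d^{-c}\|\zeta\|_2$ for some $c\in(0,1/2]$. Let $n=xn_*$ with $x$ fixed. If $x>1$, the estimator with $r=1$ satisfies
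\[
\frac{\|\hat\Pi\zeta\|_2^2}{\|\zeta\|_2^2}\ge1-x^{-(\beta-1)/\beta}-o_P(1).
\]
If $x<1$, then for every estimator of the direction of $\zeta$ there are such models under which its correlation with $\zeta$ tends to zero in probability.
\end{corollary}

For instance, when $\|\zeta\|_2=\sigma$, the critical sample size is $d^{1/(\beta-1)}$. For Gaussian noise it is $d$.

\section{Discussion and Future Study}\label{sec:disc}
The results are asymptotic, and the error terms in our proofs vanish slowly. The estimator shows that the exact constants can be reached in polynomial time. We have not tested it numerically, and a fast version would be useful. It returns a subspace, or a product of two real factors, and it does not produce non-negative factors.

Two constants are not determined here. One is the exact reconstruction risk when $r\ge2$ and $n\asymp d$, where Theorem \ref{thm:upper} gives only an upper bound. The other is the threshold for non-negative data when $K=1$, since one-sided noise may allow a constant below one.

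\appendix
\section{Proofs}
Throughout the appendix $d$ is large and
\[
p:=(dn)^{-1/2},\qquad\text{so that}\qquad dp\le1\quad\text{and}\quad dp\cdot np=1 .
\]
Every positive power of $\delta$ is eventually smaller than every negative power of $L$. In turn, $k_0/d$ and $d^{-c_0}$ are eventually smaller than every power of $\delta$.

\subsection{Useful lemmas on random matrices and perturbations}
We use the matrix Bernstein inequality \citep[Theorem 1.6]{tropp2012}. Let $X_k$ be independent centered $d_1\times d_2$ matrices with $\|X_k\|\le b$, and let $\nu$ bound both $\|\sum_k\E X_kX_k^\top\|$ and $\|\sum_k\E X_k^\top X_k\|$. Then $\PP(\|\sum_kX_k\|\ge x)\le(d_1+d_2)\exp\{-x^2/(2\nu+2bx/3)\}$. If $d_1,d_2\le n$, then by (C.3), with probability at least $1-n^{-2}$,
\begin{equation}\label{eq:bern}
\Big\|\sum_kX_k\Big\|\le CL(\sqrt\nu+b).
\end{equation}
Let $A$ be a fixed matrix whose rows and columns have norm at most $2d^{-c_0}$. For $t\ge1$, the matrix $A^{[t]}-A$ has independent centered entries, and \eqref{eq:bern} applies with $b$ and $\sqrt\nu$ at most $2L^2d^{-c_0}$. Hence, with probability $1-o(1)$,
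\begin{equation}\label{eq:fold}
\max_{1\le t\le3m}\|A^{[t]}-A\|\le CL^3d^{-c_0}\le\delta .
\end{equation}

\begin{lemma}[Moments of compressed noise]\label{lem:mom}
Let $q\in(1,2]$ and $v\ge1$. Let $W_1,W_2$ be independent $d\times n$ matrices with independent centered entries whose $q$-th absolute moments are at most $vp$. Let $\Pi,\Pi'$ be fixed projections of ranks at most $k,k'$, and let $F$ be a fixed matrix with $n$ rows and $\|F\|_F^2\le k'$. Then
\[
\max\big\{\E\|\Pi W_1F\|_F^q,\ \E\|\Pi W_1W_2^\top\Pi'\|_F^q\big\}\le16v^2d^{1-q}(kk')^{q/2}.
\]
\end{lemma}
\begin{proof}
For independent centered vectors $X_i$ in a Euclidean space, symmetrization gives $\E\|\sum_iX_i\|^q\le2^q\,\E(\sum_i\|X_i\|^2)^{q/2}\le4\sum_i\E\|X_i\|^q$. By H\"older's inequality, $\sum_i\|\Pi e_i\|_2^q\le d^{1-q/2}k^{q/2}$. So for any fixed matrix $A$ with $n$ rows,
\begin{equation}\label{eq:type}
\E\|\Pi W_1A\|_F^q\le4vp\,d^{1-q/2}k^{q/2}\sum_{j=1}^n\|A^\top e_j\|_2^q .
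\end{equation}
For $A=F$, the last sum is at most $n^{1-q/2}k'^{q/2}$, and $p(dn)^{1-q/2}\le d^{1-q}$. For $A=W_2^\top\Pi'$, condition on $W_2$. The same argument gives $\E\|\Pi'W_2e_j\|_2^q\le4vp\,d^{1-q/2}k'^{q/2}$ for each $j$, and $p^2n=1/d$.
\end{proof}

The next bound does not involve the size of the signal. This is why no condition number appears in our results.

\begin{lemma}[Perturbation bound]\label{lem:pert}
Let $N$ have rank at most $r'\le k$, and let $\Pc,\Prow$ project on its column and row spaces. Let $G=(N+E_1)(N+E_2)^\top$. Suppose that
\[
\|E_1\Prow\|\le\epsilon,\quad\|E_2\Prow\|\le\epsilon,\quad\|E_1E_2^\top\Pc\|\le\epsilon^2,\quad s_{k-r'+1}(E_1E_2^\top)\le\epsilon^2 .
\]
Then $\|(I-\Top_k(G))N\|\le3\epsilon$.
\end{lemma}
\begin{proof}
We have $G=(N+E_1)\Prow(N+E_2)^\top+E_1E_2^\top-E_1\Prow E_2^\top$. The first term has rank at most $r'$, so Weyl's inequality gives $s_{k+1}(G)\le2\epsilon^2$. Put $Q:=I-\Top_k(G)$ and $x:=\|QN\|$. Multiply the identity
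\[
NN^\top=G\Pc-N(E_2\Prow)^\top\Pc-(E_1\Prow)N^\top-E_1E_2^\top\Pc
\]
by $Q$ on both sides. This gives $x^2\le2\epsilon^2+2\epsilon x+\epsilon^2$, and so $x\le3\epsilon$.
\end{proof}

\subsection{The proof of Theorem \ref{thm:upper}}
Dividing $Y$ and the grid by $a$ does not change $\hat\Pi$, so we may assume $a=1$. Then $\sigma^\beta=p$. The matrix $\Sigma=(\Sigma_{ij})$ has entries at most $Kp$, row sums at most $np$ and column sums at most $dp$. By Schur's test and by direct summation,
\begin{equation}\label{eq:Sigma}
\|\Sigma\|\le1,\qquad\|\Sigma\|_F\le\sqrt K .
\end{equation}
Fix $w>0$ and set
\[
\gamma:=2/\beta-1\in(0,1),\qquad\rho:=(1-\gamma)w^{-\gamma},\qquad\tau_*:=\rho^2/(\gamma w^{1-\gamma}).
\]
By (C.3), the rescaled grid contains a point $\tau\in[e^{-1/L}\tau_*,\tau_*]$. In the rest of this subsection, Steps 1--3 refer to this $\tau$. Define
\[
D:=\E h_\tau(Y),\qquad T:=\E\varphi_\tau(Y),\qquad J:=M-D-T,\qquad\bar M:=\E g_\tau(Y).
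\]

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We use Lemmas \ref{lem:trunc}--\ref{lem:prune} below. All their error terms are uniform over $\mathcal P_d$.

With the labels regarded as random, the matrix $\varphi_\tau(Y)^{[0]}$ has independent entries and mean $T$. By Lemma \ref{lem:trunc} and $\eta_0\to1$, it satisfies the hypotheses of Lemma \ref{lem:walk} after division by a suitable $\rho+o(1)$. This division does not change $\Pi_\varphi$. Thus $\|(I-\Pi_\varphi)T\|\le\rho+o_P(1)$. Together with Lemma \ref{lem:small}, this gives
\[
\|(I-\Pi_1)(D+T)\|\le\rho+o_P(1).
\]
Let $\Prow$ project on the row space of $M$. Then $(I-\Pi_1)M=(I-\Pi_1)(D+T+J)\Prow$, and $\Prow$ has rank at most $r$. By Lemma \ref{lem:trunc}(a) and \eqref{eq:Sigma},
\begin{align}
\|(I-\Pi_1)M\|&\le(1-\gamma)w^{-\gamma}+\gamma w^{1-\gamma}+o_P(1),\label{eq:op}\\
\|(I-\Pi_1)M\|_F&\le\sqrt r\,(1-\gamma)w^{-\gamma}+\sqrt K\,\gamma w^{1-\gamma}+o_P(1).\label{eq:fro}
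\end{align}
The range of $\bar\Pi$ contains that of $\Pi_{m-1}$, so
\[
(I-\hat\Pi)M=(I-\bar\Pi)(I-\Pi_1)M+(I-\bar\Pi)(\Pi_1-\Pi_{m-1})M+(\bar\Pi-\hat\Pi)M .
\]
The last two terms have rank at most $r$, and by Lemma \ref{lem:prune} they are $o_P(1)$ in both norms. Hence \eqref{eq:op} and \eqref{eq:fro} hold with $\hat\Pi$ in place of $\Pi_1$.

The estimator $\hat\Pi$ does not depend on $w$. The choice $w=1$ in \eqref{eq:op} gives the bound $1+o_P(1)$. The choice $w=\sqrt{r/K}$ in \eqref{eq:fro} gives $K^{1/\beta-1/2}r^{1-1/\beta}+o_P(1)$. Since $a^2/(dn)=\sigma^2(dn)^{-(\beta-1)/\beta}$, these are the two claimed bounds.

Finally, a walk whose vertices have different colors is automatically a path. For one coloring, the sum over such walks is computed by dynamic programming over the starting row, the current vertex and the set of colors used. This takes $2^{O(\ell)}d^2n=d^{2+o(1)}n$ operations. There are $d^2$ colorings, $O(L^3)$ grid points and $O(L)$ pruning rounds, which gives the stated cost.
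\end{proof}

\begin{lemma}[Truncation error bounds]\label{lem:trunc}
The following hold uniformly in $i$ and $j$.
\begin{enumerate}
\item[(a)] $\E\varphi_\tau(Y_{ij})^2\le(\rho^2+o(1))\Sigma_{ij}$ and $|J_{ij}|\le(\gamma w^{1-\gamma}+o(1))\Sigma_{ij}$.
\item[(b)] $\E|\varphi_\tau(Y_{ij})|^k\le C\delta^{-3}p$ for $1\le k\le4$, $\ |D_{ij}-M_{ij}|\le C\delta^{-1}p$, and $|\bar M_{ij}-M_{ij}|\le C\delta^{\beta-1}p$.
\item[(c)] $\Var h_\tau(Y_{ij})\le C\delta^{2-\beta}p$ and $\Var g_\tau(Y_{ij})\le C\delta^{-1}p$.
\end{enumerate}
Parts (b) and (c) hold for any $\tau$ that stays bounded away from $0$ and $\infty$.
\end{lemma}
\begin{proof}
Write $|\psi_\tau(y)|=\rho t$. By \eqref{eq:psi}, the bound $\tau\le\tau_*$, and the weighted inequality of arithmetic and geometric means,
\[
|y|\ge(1-\gamma)\,w^{-\gamma}t+\gamma\,w^{1-\gamma}t^2\ge(w^{-\gamma}t)^{1-\gamma}(w^{1-\gamma}t^2)^\gamma=t^{2/\beta}.
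\]
Therefore $\psi_\tau(y)^2\le\rho^2|y|^\beta$ for all $y$. Since $|M_{ij}|\le d^{-c_0}=o(\delta)$, we have $|Y_{ij}|\le(1+o(1))|R_{ij}|$ whenever $|Y_{ij}|>\delta\tau$. Hence
\begin{equation}\label{eq:tail}
\E\big[|Y_{ij}|^\beta\one\{|Y_{ij}|>\delta\tau\}\big]\le(1+o(1))\Sigma_{ij}.
\end{equation}
This proves the first bound in (a). It also gives $|D_{ij}-M_{ij}|\le C\delta^{1-\beta}\Sigma_{ij}$ and $|\bar M_{ij}-M_{ij}|\le C\delta^{\beta-1}\Sigma_{ij}$. On the support of $\varphi_\tau$ we have $|\varphi_\tau(y)|^k\le|y|^k\le C\delta^{-3}|y|^\beta$, so \eqref{eq:tail} gives the rest of (b).

By \eqref{eq:psi}, $g_\tau-h_\tau-\varphi_\tau=\varphi_\tau|\varphi_\tau|/\tau$. Thus
\[
|J_{ij}|\le|M_{ij}-\bar M_{ij}|+\tau^{-1}\E\varphi_\tau(Y_{ij})^2\le(\rho^2/\tau_*+o(1))\Sigma_{ij},
\]
which completes (a).

For (c), let $x\ge2|M_{ij}|$. Considering the cases $|Y_{ij}|\le x$ and $|Y_{ij}|>x$, we see that $|Y_{ij}\one\{|Y_{ij}|\le x\}-M_{ij}|\le\min\{|R_{ij}|,2x\}$. So the truncated variable has variance at most $(2x)^{2-\beta}\Sigma_{ij}$. Take $x=\delta\tau$ and $x=\tau/\delta$.
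\end{proof}

\begin{lemma}[Error bound for the large entries]\label{lem:walk}
Let $Z\in\R^{d\times n}$ have independent entries, and write $T:=\E Z$ and $V:=(\E Z_{ij}^2)$. Suppose that the row sums of $V$ are at most $np$ and its column sums are at most $dp$. Suppose also that $\E|Z_{ij}|^k\le\mu p$ for $1\le k\le4$, where $1\le\mu\le C\delta^{-3}$. Then
\[
\big\|\big(I-\Top_{k_0}(\tilde P(Z))\big)T\big\|\le1+o_P(1).
\]
\end{lemma}
\begin{proof}
Write $P:=P(Z)$, $\tilde P:=\tilde P(Z)$ and $A:=TT^\top$. Note that $\mu p\le1$ and $(\mu\ell)^{O(\ell)}=d^{o(1)}$.

\emph{Step 1: counting.} Consider a tuple of at most four paths. Let their union have $v_1$ row vertices, $v_2$ column vertices and $e$ edges, and give the tuple the weight $(\mu p)^e$. By independence, the weight bounds the expectation of the product of the $|Z_\omega|$ over the tuple. Every column vertex has degree at least two, so $2v_2\le e$. Since $d\le n$,
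\begin{equation}\label{eq:count}
d^{v_1}n^{v_2}p^e=d^{v_1-e/2}n^{v_2-e/2}\le d^{v_1+v_2-e}.
\end{equation}
Up to relabeling rows and columns there are $\ell^{O(\ell)}$ tuples, and each has at most $d^{v_1}n^{v_2}$ labelings. Hence the tuples with a connected union have total weight at most $d^{1+o(1)}$. Those whose union is connected and contains a cycle have $v_1+v_2\le e$, so their total weight is at most $d^{o(1)}$.

\emph{Step 2: the Frobenius norm.} The union of two different paths with the same endpoints contains a cycle. The row sums of $VV^\top$ are at most one. By Step 1,
\[
\E\|P\|_F^2\le\E\|P(|Z|)\|_F^2\le\one^\top(VV^\top)^\ell\one+d^{o(1)}\le2d .
\]
Given $Z$, the matrix $\tilde P$ is an average of $d^2$ independent matrices with mean $P$, each bounded entrywise by $P(|Z|)/\chi$. Also $\chi=(2\ell+1)!/(2\ell+1)^{2\ell+1}\ge e^{-2\ell-1}$. So $\E\|\tilde P-P\|_F^2\le d^{-1+o(1)}$. With $\Pi:=\Top_{k_0}(\tilde P)$, it follows that
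\begin{equation}\label{eq:resid}
\|(I-\Pi)P\|\le k_0^{-1/2}\|\tilde P\|_F+\|\tilde P-P\|=O_P\big(e^{L^{1/3}/2}\big).
\end{equation}

\emph{Step 3: bilinear forms.} Let
\[
\mathcal T:=\begin{pmatrix}0&T\\T^\top&0\end{pmatrix},\qquad\mathcal V:=\begin{pmatrix}0&V\\V^\top&0\end{pmatrix},
\]
and extend vectors in $\R^d$, including $\one$, by zeros to $\R^{d+n}$. With $\circ$ the entrywise product, define a symmetric $d\times d$ matrix $\Gamma$ by
\begin{equation}\label{eq:Gamma}
x^\top\Gamma y:=\sum_{q=0}^{2\ell}\big\langle\mathcal V^q\one,\ (\mathcal T^{2\ell-q}x)\circ(\mathcal T^{2\ell-q}y)\big\rangle .
\end{equation}
The entries of $\mathcal V^q\one$ lie in $[0,1]$, because $dp\le1$ and $dp\cdot np=1$. Also $\|\mathcal T^qx\|_2^2=x^\top A^qx$. Therefore
\begin{equation}\label{eq:Gammabound}
\Gamma\preceq\sum_{q=0}^{2\ell}A^q .
\end{equation}
We claim that, uniformly over fixed $x,y\in[-1,1]^d$,
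\begin{equation}\label{eq:bilinear}
\E\big(x^\top(P-A^\ell)y\big)^2\le d^{1+o(1)},\qquad\E\big(x^\top(P^2-\Gamma)y\big)^2\le d^{1+o(1)} .
\end{equation}

The form $x^\top P^2y$ is a sum over pairs of paths with a common first vertex. Each term is $Z_\omega Z_{\omega'}$ times the values of $x$ and $y$ at the two last vertices. By Step 1, pairs whose union has a cycle contribute at most $d^{o(1)}$ to the mean. If the union is a tree, the two paths agree for $q$ steps, where $0\le q\le2\ell$, and never meet again. The union is then a fork with a stem of length $q$ and two prongs of length $2\ell-q$. The mean of $Z_\omega Z_{\omega'}$ is the product of $V$ along the stem and of $T$ along the prongs.

These pairs correspond to the injective labelings of the fork. The sum of the same expression over \emph{all} labelings is the $q$-th term of \eqref{eq:Gamma}. At most $(4\ell+1)^2d^{v_1-1}n^{v_2}$ labelings fail to be injective, and each contributes at most $(\mu p)^e$ in absolute value. A fork has $v_1+v_2=e+1$, so by \eqref{eq:count} they contribute at most $d^{o(1)}$ in total. Thus $|x^\top(\E P^2-\Gamma)y|\le d^{o(1)}$. The same comparison for a single path gives $|x^\top(\E P-A^\ell)y|\le d^{o(1)}$.

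For the variances, two terms of either sum are independent unless they share an edge. If they do, the union of the two or four paths is connected, and the covariance is at most twice the weight of the tuple in absolute value. By Step 1, both variances are at most $d^{1+o(1)}$. This proves \eqref{eq:bilinear}.

\emph{Step 4: a test matrix.} Let $T=\sum_k\theta_ku_kv_k^\top$ be a singular value decomposition, and fix $\theta>1$. Put $z_k:=1-\theta_k^{-2}$ and
\[
X:=\sum_{k:\ \theta_k>\theta}z_k\theta_k^{1-2\ell}u_kv_k^\top,\qquad\text{so that}\quad\|X\|\le\theta^{1-2\ell}.
\]
We can write $X=THT$ with $\|H\|\le1$. The entries of $T$ are at most $\mu p$ in absolute value, so $|X_{ij}|\le\mu p\sqrt n\cdot\mu p\sqrt d=\mu^2p$. Let
\[
\Xi:=T^\top T-T^\top A^\ell X-X^\top A^\ell T+X^\top\Gamma X .
\]
Apply \eqref{eq:bilinear} to the columns of $T$ and $X$, divided by $\mu^2p$, and sum over the $n^2$ pairs of columns. This gives
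\[
\E\big\|(T-PX)^\top(T-PX)-\Xi\big\|_F^2\le n^2(\mu^2p)^4d^{1+o(1)}=d^{-1+o(1)} .
\]
By \eqref{eq:Gammabound}, $\Xi\preceq\sum_k\xi_kv_kv_k^\top$. Here $\xi_k=\theta_k^2\le\theta^2$ if $\theta_k\le\theta$, and otherwise
\[
\xi_k=\theta_k^2\Big(1-2z_k+z_k^2\sum_{q=0}^{2\ell}\theta_k^{-2q}\Big)\le\theta_k^2(1-z_k)=1 .
\]
Hence $\|T-PX\|\le\theta+o_P(1)$. By \eqref{eq:resid} and $\ell\ge L^{1/2}$,
\[
\|(I-\Pi)T\|\le\|T-PX\|+\|(I-\Pi)P\|\,\|X\|\le\theta+o_P(1).
\]
Since $\theta>1$ is arbitrary, the lemma follows.
\end{proof}

By Lemma \ref{lem:trunc}(b), $\|D-M\|_F\le C/\delta$ and $\|\bar M-M\|_F\le C\delta^{\beta-1}$. Since $p\sqrt n=d^{-1/2}$ and $c_0<1/2$, the rows and columns of $M$, $D$ and $\bar M$ have norm at most $2d^{-c_0}$. In the next two proofs we condition on labels for which \eqref{eq:fold} holds for these three matrices. Given the labels, different folds are independent.

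\begin{lemma}[Error bound for the small entries]\label{lem:small}
$\|(I-\Pi_h)D\|=o_P(1)$.
\end{lemma}
\begin{proof}
Let $r':=r+\lceil\delta^{-4}\rceil\le k_0$, and let $N$ be a best rank-$r'$ approximation of $D$. Then $\|D-N\|\le\|D-M\|_F/\sqrt{r'-r}\le C\delta$. For $t=1,2$, write
\[
h_\tau(Y)^{[t]}=N+E_t,\qquad E_t=\Delta_t+W_t,\qquad\Delta_t:=D^{[t]}-N .
\]
We have $\|\Delta_t\|\le C\delta$. The entries of $W_t$ are independent, centered and bounded by $b:=C\delta L^2$. By Lemma \ref{lem:trunc}(c), their variances are at most $vp$, where $v:=C\delta^{2-\beta}L^4$. Put $\kappa:=L(\sqrt v+b)$, which tends to zero.

Let $F$ be a fixed matrix with $n$ rows and at most $d$ columns. Applying \eqref{eq:bern} to the sum $\sum_{i,j}(W_t)_{ij}e_ie_j^\top F$ gives, with probability $1-o(1)$,
\begin{equation}\label{eq:WF}
\|W_tF\|\le CL\Big(\sqrt{vpd}\,\|F\|+b\max_j\|F^\top e_j\|_2\Big).
\end{equation}
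The row space of $N$ has dimension at most $d$. So $\|W_t\Prow\|$, $\|W_1\Delta_2^\top\|$ and $\|W_2\Delta_1^\top\|$ are at most $C\kappa$.

By \eqref{eq:bern} again, with probability $1-o(1)$ we have $\|W_2\|\le CL(\sqrt{vpn}+b)$, and all $n$ columns of $W_2$ have norm at most $C\kappa$. Using \eqref{eq:WF} with $F=W_2^\top$, conditionally on $W_2$, we get $\|W_1W_2^\top\|\le C\kappa^2$. Thus $\|E_t\Prow\|$ and $\|E_1E_2^\top\|$ are $o_P(1)$. Lemma \ref{lem:pert} gives $\|(I-\Pi_h)N\|=o_P(1)$, and $\|D-N\|\to0$.
\end{proof}

\begin{lemma}[Error bounds for pruning and merging]\label{lem:prune}
$\|(\Pi_1-\Pi_{m-1})M\|=o_P(1)$ and $\|(\bar\Pi-\hat\Pi)M\|=o_P(1)$.
\end{lemma}
\begin{proof}
Fix $2\le t\le m-1$, and condition also on the colorings and on the entries with labels at most $2t-2$. Then $\Pi:=\Pi_{t-1}$ is fixed and has rank at most $k:=k_{t-1}\le2k_0$. Write the two folds of $g_\tau(Y)$ used in $G_t(g_\tau)$ as $M+\Delta_i+W_i$, $i=1,2$, with $\Delta_i$ fixed and $W_i$ centered. By \eqref{eq:fold} and Lemma \ref{lem:trunc}, $\|\Delta_i\|\le C\delta^{\beta-1}\le1$, and the entries of $W_i$ have variance at most $\delta^{-2}p$.

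We apply Lemma \ref{lem:pert} with $N=\Pi M$, $r'=r$ and $E_i=\Pi(\Delta_i+W_i)$. Here $\Pi\Pc=\Pc$, and
\[
E_1E_2^\top=\Pi\Delta_1\Delta_2^\top\Pi+\Pi\Phi\Pi,\qquad\Phi:=\Delta_1W_2^\top+W_1\Delta_2^\top+W_1W_2^\top .
\]
With $q=2$ and $v=\delta^{-2}$, the bound in Lemma \ref{lem:mom} is $16\delta^{-4}kk'/d\le\delta^6k'$. It applies to each of the three terms of $\Pi\Phi\Pi'$, the first after transposition. Hence $\E\|\Pi\Phi\Pi'\|_F^2\le9\delta^6k'$ for every fixed projection $\Pi'$ of rank at most $k'$. Since $k_t-r\ge k_t/2\ge k/4$, we obtain
\[
\E\|\Pi W_i\Prow\|^2\le r\delta^6,\qquad\E\|\Pi\Phi\Pc\|^2\le9r\delta^6,\qquad\E\,s_{k_t-r+1}(\Pi\Phi\Pi)^2\le\frac{9\delta^6k}{k/4}=36\delta^6 .
\]
By Markov's inequality, outside an event of probability $O(\delta^2)$, these norms and this singular value are all at most $\delta^2$. Lemma \ref{lem:pert}, with $k_t$ in place of $k$ and $\epsilon=C\delta^{\beta-1}$, then gives
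\[
\|(\Pi_{t-1}-\Pi_t)M\|=\|(I-\Pi_t)\Pi_{t-1}M\|\le C\delta^{\beta-1}.
\]
The equality holds because the range of $\Pi_t$ lies in that of $\Pi_{t-1}$. Summing over the $O(L)$ values of $t$ proves the first claim.

For the second claim, condition on the colorings and on the entries with labels at most $2m-2$. Then $\bar\Pi$ is fixed and has rank at most $2r|\mathcal G|=O(L^3)$. Write the two folds of $Y$ used in $G_m(\mathrm{id})$ as $M+\Delta_i+W_i$. Now $\|\Delta_i\|\le\delta$, and the centered entries of $W_i$ have $\beta$-th moments at most $KL^{2\beta}p$. By Lemma \ref{lem:mom} with $q=\beta$, the $\beta$-th moments of $\|\bar\Pi W_i\Prow\|_F$ and $\|\bar\Pi\Phi\bar\Pi\|_F$ are at most $d^{1-\beta}L^{C}$, which tends to zero. Lemma \ref{lem:pert}, with $N=\bar\Pi M$ and $k=r'=r$, finishes the proof.
\end{proof}

\subsection{The proof of Theorem \ref{thm:lower}}
\begin{proof}
We first prove (ii). Fix $\theta\in(0,1)$, and put $\pi:=\theta rp$ and $b:=ar^{-1/\beta}$. Let $U$ be uniform on $\{-1,1\}^{d\times r}$, conditioned on $\|U\|^2\le d/\theta$. By the law of large numbers, the conditioning event has probability tending to one. For each column $j$, draw independently a uniform sign $z_j$ and a uniform index $\iota_j\in\{1,\dots,r\}$. Given these, let
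\[
Y_{ij}:=b\,z_jU_{i\iota_j}\,\xi_{ij},
\]
where the $\xi_{ij}$ are independent Bernoulli$(\pi)$ variables.

The mean $M_{ij}=b\pi z_jU_{i\iota_j}$ has rank at most $r$. Its rows and columns have norm $O(ad^{-1/2})$, and
\[
\E|R_{ij}|^\beta\le b^\beta(\pi+\pi^\beta)=(\theta+o(1))\sigma^\beta .
\]
So for large $d$ every such law is in $\mathcal P_d$, already with $K=1$. Moreover,
\begin{equation}\label{eq:size}
\|M\|_F=b\pi\sqrt{dn}=\theta r^{1-1/\beta}a,\qquad\|\tilde\Pi M\|_F\le b\pi\sqrt n\,\|\tilde\Pi U\|_F .
\end{equation}
We show that, under the joint law of the parameters and the data,
\begin{equation}\label{eq:blind}
\E\|\tilde\Pi U\|_F^2\le C\sqrt{kd}=o(d).
\end{equation}

Let $\mathbb Q$ be the law under which the $Y_{ij}$ are independent, equal to $\pm b$ with probability $\pi/2$ each, and zero otherwise. An entry whose mean has sign $x$ has likelihood ratio $1+x\,\mathrm{sign}(Y_{ij})$ with respect to $\mathbb Q$. The product of two such ratios has $\mathbb Q$-mean $1+\pi xx'\le e^{\pi xx'}$. Let $\Lambda_U$ be the likelihood ratio of $Y$ given $U$ alone. Let $U'$ be an independent copy of $U$, and put $\Omega:=U^\top U'$. Averaging over the signs and indices of each column, we get
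\[
\E_{\mathbb Q}[\Lambda_U\Lambda_{U'}]\le\Big(\frac1{r^2}\sum_{s,t=1}^r\cosh(\pi\Omega_{st})\Big)^n\le\exp\Big\{(\theta^2+o(1))\frac{\|\Omega\|_F^2}{2d}\Big\}.
\]
In the last step, $n\pi^2/r^2=\theta^2/d$. For $r=1$ we used $\cosh x\le e^{x^2/2}$. For $n/d\to\infty$ we used $|\pi\Omega_{st}|\le\pi d\to0$, so that $\cosh x\le1+(1+o(1))x^2/2$ for all arguments that occur.

Fix $\theta'\in(\theta^2,\theta)$, and let $H$ be an $r\times r$ standard Gaussian matrix. Dropping the conditioning on $U'$ costs at most a factor two. Since $\|U\|^2\le d/\theta$,
\[
\E e^{\theta'\|\Omega\|_F^2/(2d)}=\E e^{\sqrt{\theta'/d}\,\langle UH,U'\rangle}\le2\,\E e^{\theta'\|UH\|_F^2/(2d)}\le2(1-\theta'/\theta)^{-r^2/2}.
\]
It follows that $\E\big[\|\Omega\|_F^2\,\E_{\mathbb Q}(\Lambda_U\Lambda_{U'})\big]\le Cd$. Now use the Cauchy--Schwarz inequality and $\|\tilde\Pi\|_F^2\le k$:
\[
\E\|\tilde\Pi U\|_F^2=\E_{\mathbb Q}\big\langle\tilde\Pi,\E_U[\Lambda_UUU^\top]\big\rangle\le\sqrt k\,\Big(\E\big[\|\Omega\|_F^2\,\E_{\mathbb Q}(\Lambda_U\Lambda_{U'})\big]\Big)^{1/2}.
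\]
This proves \eqref{eq:blind}.

By \eqref{eq:size} and \eqref{eq:blind}, $\|(I-\tilde\Pi)M\|_F\ge(\theta-o_P(1))r^{1-1/\beta}a$ under the joint law. Take $\theta$ close to one. The probability of the event in (ii) then tends to one on average over the parameters, and hence along some sequence of parameters. This proves (ii). For $r=1$, the matrix $(I-\tilde\Pi)M$ has rank at most one, so its two norms agree. Rank-one signals belong to $\mathcal P_d$ for every $r$, and (i) follows.

For (iii), let $u\in\{-1,1\}^d$ and $z\in\{-1,1\}^n$ be uniform, with averages $\bar u$ and $\bar z$. Put $\pi:=\theta p$, and let the $Y_{ij}/a$ be independent Bernoulli$(\pi(1+u_iz_j))$ variables. Then
\[
M=a\pi(\one\one^\top+uz^\top)=\frac{a\pi}2\big\{(\one+u)(\one+z)^\top+(\one-u)(\one-z)^\top\big\}
\]
has the required non-negative factorization and satisfies (C.2). Also $\Sigma_{ij}\le(\theta+o(1))\sigma^\beta(1+u_iz_j)$. Since $\bar u$ and $\bar z$ are $o_P(1)$, condition (C.1) holds with $K=2$ on a set of parameters of probability tending to one.

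Now let $\mathbb Q$ make the $Y_{ij}/a$ independent Bernoulli$(\pi)$ variables. The product of two single-entry likelihood ratios has mean $1+\pi xx'/(1-\pi)$. So the argument for $r=1$ applies with $\pi/(1-\pi)$ in place of $\pi$, and it gives $\|\tilde\Pi u\|_2^2=o_P(d)$. Therefore
\[
\|(I-\tilde\Pi)M\|\ge\frac{\|(I-\tilde\Pi)Mz\|_2}{\sqrt n}=a\pi\sqrt n\,\|(I-\tilde\Pi)(u+\bar z\one)\|_2\ge(\theta-o_P(1))a .
\]
We conclude as before, choosing the parameters among those that satisfy (C.1).
\end{proof}

\subsection{The proof of Theorem \ref{thm:square}}
We use the following completion theorem \citep{parrott1978,dkw1982}. Suppose that the block row $(M_{21}\ \ M_{22})$ and the block column $\binom{M_{12}}{M_{22}}$ both have norm less than $t$. Then
\begin{equation}\label{eq:dkw}
\left\|\begin{pmatrix}X&M_{12}\\M_{21}&M_{22}\end{pmatrix}\right\|\le t\qquad\text{for}\quad X=-M_{12}M_{22}^\top(t^2I-M_{22}M_{22}^\top)^{-1}M_{21}.
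\end{equation}

\begin{proof}
If $\tilde\Pi$ projects on the column space of an estimator $\tilde M$, then $\|\tilde M-M\|\ge\|(I-\tilde\Pi)M\|$. So the lower bound follows from Theorem \ref{thm:lower}(i).

For the upper bound, assume $a=1$ and put $\epsilon:=\varepsilon/4$ and $t:=1+2\epsilon$. Let $\Pi$ and $\Pi'$ be the estimator \eqref{eq:est} computed from $Y$ and from $Y^\top$, with each entry keeping its label. Put $Q:=I-\Pi$ and $Q':=I-\Pi'$. When $n=d$, conditions (C.1)--(C.3) are invariant under transposition. By Theorem \ref{thm:upper}, with probability tending to one,
\begin{equation}\label{eq:both}
\|QM\|\le1+\epsilon,\qquad\|MQ'\|\le1+\epsilon .
\end{equation}
Apply \eqref{eq:dkw} with $M_{12}=\Pi MQ'$, $M_{21}=QM\Pi'$ and $M_{22}=QMQ'$, and expand the inverse. We find that
\[
M^*:=\sum_{j\ge0}t^{-2j}\,\Pi M(Q'M^\top QM)^j\Pi'\qquad\text{satisfies}\qquad\|M-M^*\|\le t .
\]
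For $j\ge1$, the $j$-th term has norm at most $(1+\epsilon)^{2j+1}t^{-2j}$. So there is $j_0=j_0(\epsilon)$ such that the terms with $j>j_0$ have total norm at most $\epsilon$.

Define $\hat M$ by keeping the terms with $j\le j_0$ and replacing the $i$-th occurrence of $M$ in each of them by $g_1(Y)^{[2m+i]}$. Its range lies in that of $\Pi$, so its rank is at most $r$.

Condition on the labels, the colorings and the folds $0,\dots,2m$, and assume that \eqref{eq:fold} and \eqref{eq:both} hold. As in Lemma \ref{lem:prune}, $g_1(Y)^{[2m+i]}=M+\Delta_i+W_i$, where $\|\Delta_i\|=o(1)$. The $W_i$ are independent, with independent centered entries of variance at most $\nu:=\delta^{-2}/n$.

Expand the products. In a term with $j\ge1$, each factor $M$ appears as one of the blocks $M_{12}$, $M_{21}$, $M_{22}$, and these are bounded by \eqref{eq:both}. Hence the products that contain some $\Delta_i$ and no $W_i$ are $o(1)$. A product with $s\ge1$ noise factors has the form
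\[
\Pi A_0W^{(1)}A_1\cdots W^{(s)}A_s\Pi',
\]
where the $A_i$ are fixed with $\|A_i\|\le C$, and the $W^{(i)}$ are different noise matrices or their transposes. We use $\E\|AWB\|_F^2\le\nu\|A\|_F^2\|B\|_F^2$ once for each noise factor. The mean squared Frobenius norm of the product is then at most $Cr^2\nu^sn^{s-1}=Cr^2\delta^{-2s}/n$. This tends to zero because $s\le2j_0+1$. Therefore $\|\hat M-M\|\le t+\epsilon+o_P(1)=1+3\epsilon+o_P(1)$.
\end{proof}

\subsection{The proofs of Corollaries \ref{cor:nmf} and \ref{cor:mix}}
\begin{proof}
In Corollary \ref{cor:nmf}, the rows and columns of $M=\mathrm B\mathrm C$ have norm $O(\sqrt n)$. Also $\sqrt n/a=O\big(d^{\{C_0(\beta-1)-1\}/(2\beta)}\big)$, and the exponent is negative. So (C.2) holds for a small $c_0>0$, and Theorem \ref{thm:upper} applies with $K=1$. If $s_r(M)\ge c\sqrt{dn}$, then $\mathrm B$ and $M$ have the same range. Each unit vector in this range is $Mx$ with $\|x\|_2\le1/(c\sqrt{dn})$, and the second claim follows from the operator norm bound.

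In Corollary \ref{cor:mix}, $M=\zeta z^\top$ has norm $\theta a$ with $\theta=x^{(\beta-1)/(2\beta)}$. Its rows have norm at most $\theta ad^{-c}$, and its columns have norm $\theta a/\sqrt n$. So (C.2) holds for any $c_0<c$. For $x>1$, apply Remark \ref{rem:overlap}. For $x<1$, the laws in the proof of Theorem \ref{thm:lower} with $r=1$ are mixtures of the stated form, with $\zeta=a\pi U$. The claim is then \eqref{eq:blind} with $k=1$.
\end{proof}

\end{document}
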